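\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sv}{sv}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\BM}{\begin{bmatrix}}
\newcommand{\EM}{\end{bmatrix}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{The cost of absolute values in interval-valued estimation:\\ sharp bounds for switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies how much decay rate is lost when the state of a discrete-time switched linear system of order $n$, under arbitrary known switching, is enclosed recursively in a box. The results are (i) a proof that, in the infimum over constant changes of coordinates, taking entrywise absolute values multiplies the joint spectral radius by at most $\sqrt n$, this factor being optimal whenever a Hadamard matrix of order $n$ exists and asymptotically optimal in general; (ii) a Riccati-type iteration which computes coordinates and observer gains together and approaches this guarantee; (iii) a proof that the worst-case loss is still of order $\sqrt n$ with three modes, is $n^{1/2-o(1)}$ with two modes, and is of order $\sqrt n$ for mode-dependent coordinates with a sufficiently large fixed number of modes.
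\end{abstract}

\section{Introduction}
An interval-valued estimator returns at each time a box which is guaranteed to contain the state of an uncertain system \cite{Gouze00}. The image of a box by a linear map is usually not a box, so a recursive estimator must enlarge its estimate again and again, and it can diverge even if the system is stable. The usual remedy is a change of coordinates. It has been developed for time-invariant systems \cite{Mazenc11,Raissi12} and for switched systems \cite{Ethabet18,Dinh20}, where the coordinates may also depend on the mode. For switched systems these methods provide sufficient conditions, and it is not clear which systems they can reach.

Bako and Andrieu \cite{Bako19} gave the difficulty a compact form. If $\Sigma$ is the set of error matrices of a switched observer, their one-step interval estimator is stable when the joint spectral radius $\rho(|\Sigma|)$ of the entrywise absolute values is less than one. They prove that $\rho(\Sigma)\leq\rho(|\Sigma|)$, they give a convex design condition for the gains, and they observe that $\rho(\Sigma)<1$ suffices if the box is rebuilt only every $q$ steps, for a large enough system-dependent $q$ (see \cite[Lemma 3, Theorem 6 and Remark 5]{Bako19}). We ask here for a converse to their inequality: \textit{once the coordinates have been chosen as well as possible, how much larger than $\rho(\Sigma)$ can $\rho(|\Sigma|)$ be?} The answer tells how fast an ordinary observer must be for a one-step interval estimator to be guaranteed, and how large $q$ has to be otherwise.

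We have not found this question in the literature, but several results bear on it. By John's theorem \cite{John48}, there are coordinates in which all members of $\Sigma$ have spectral norm at most $\sqrt n\,\rho(\Sigma)$, up to an arbitrarily small error \cite{Ando98,Blondel05a}; see also \cite[Lemma 1]{Breuillard21}. Since absolute values can increase the spectral norm by another factor $\sqrt n$, this bounds the loss by $n$. The same bound follows from the recent result of Epperlein and Wirth \cite{Epperlein25} that an irreducible set is similar to one whose entries are bounded by $\rho(\Sigma)$. One can do better by comparing an invariant norm with a cube, which gives for instance $O(n^{5/6})$ by \cite{Giannopoulos95}. That route cannot lead to $\sqrt n$, because the Banach--Mazur distance to the cube can be as large as $n^{5/9-o(1)}$ \cite{Tikhomirov19}.

The first part of this paper shows that the worst-case loss is $(1-o(1))\sqrt n$, and exactly $\sqrt n$ in every dimension which carries a Hadamard matrix. The upper bound is a short consequence of John's optimality condition, read in the Frobenius norm. It shows that the design condition of \cite{Bako19} is feasible, in suitable coordinates, as soon as some observer with mode-dependent gains has rate less than $1/\sqrt n$. We also give an iteration which finds the coordinates and the gains.

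The examples of the first part have very many modes, and one may hope for a smaller loss when the number $s$ of modes is small. This is what happens for ellipsoids, whose loss is at most $\sqrt s$ \cite{Blondel05b}. The second part shows that boxes behave differently. The loss is at most $\sqrt2$ for one mode, but it can be $n^{1/2-o(1)}$ for two modes and of order $\sqrt n$ for three. With a larger fixed number of modes it remains of order $\sqrt n$ for mode-dependent coordinates. The proofs are related to the counting of rigid matrices \cite{Valiant77} and to the random constructions of \cite{Szarek90,Tikhomirov19}. Their main difficulty is that the change of coordinates may be arbitrarily ill-conditioned. All our lower bounds concern boxes in $\Re^n$. They do not cover estimators of higher order, or coordinates which depend on the past of the switching signal.

\paragraph{Outline}Section \ref{sec:prelim} states the problem and collects the tools. Section \ref{sec:open} treats a given set of matrices, and Section \ref{sec:closed} the joint design of coordinates and gains. Section \ref{sec:few} is devoted to systems with few modes. Two examples are worked out in Section \ref{sec:examples}, and Section \ref{sec:conclusion} closes the paper.

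\paragraph{Notations}For a real matrix $M$, $|M|$ is the matrix of absolute values, and $\leq$ is understood entrywise. We write $\|M\|_2$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms, and $\sv_k(M)$ for the $k$-th largest singular value. The norm $\|M\|_1=\sum_{a,b}|M_{ab}|$ is the \textit{entrywise} one. The symbol $\preceq$ denotes the semidefinite order and $M^\dagger$ the pseudo-inverse. For a finite set $\Sigma\subset\Re^{n\times n}$, $\Sigma^q$ is the set of products of $q$ of its members, with $\Sigma^0=\{I\}$, and $\rho(\Sigma)=\lim_{q\to\infty}\max_{W\in\Sigma^q}\|W\|_2^{1/q}$ is its joint spectral radius. The operations in $|\Sigma|$ and $T\Sigma T^{-1}$ apply to each member.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem settings}
We study the switched linear system
\begin{equation}\label{eq:SLS}
x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}w(t),\qquad y(t)=C_{\sigma(t)}x(t)+v(t),
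\end{equation}
with $x(t)\in\Re^n$, $y(t)\in\Re^{n_y}$ and $\sigma(t)\in\mathbb S=\{1,\ldots,s\}$.

\begin{assumption}
The signal $\sigma$ is measured and unconstrained. The vectors $x(0)$, $w(t)$ and $v(t)$ lie in known, uniformly bounded boxes.
\end{assumption}

Given gains $L_i$, put $F_i=A_i-L_iC_i$, $G_i=[B_i\;\;L_i\;\;-L_i]$ and $\Sigma_F=\{F_i:i\in\mathbb S\}$. Then $x(t+1)=F_{\sigma(t)}x(t)+G_{\sigma(t)}\xi(t)$, where $\xi$ stacks $w$, $y$ and $v$. Let $c_\xi(t)$ and $p_\xi(t)$ be the center and the radius of the box containing $\xi(t)$. Let $\Phi(t,j)=F_{\sigma(t-1)}\cdots F_{\sigma(j)}$, with $\Phi(t,t)=I$. In the coordinates $z=Tx$, the truncated estimator of order $q$ of \cite{Bako19} reads
\begin{align}
c_z(t+1)&=TF_{\sigma(t)}T^{-1}c_z(t)+TG_{\sigma(t)}c_\xi(t),\label{eq:center}\\
p_z(t)&=\big|T\Phi(t,t_0)T^{-1}\big|\,p_z(t_0)+\sum_{j=t_0}^{t-1}\big|T\Phi(t,j+1)G_{\sigma(j)}\big|\,p_\xi(j),\label{eq:radius}
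\end{align}
where $t_0=\max(t-q,0)$. If the initial box contains $z(0)$, then $|z(t)-c_z(t)|\leq p_z(t)$ for all $t$, and so $|x(t)-T^{-1}c_z(t)|\leq|T^{-1}|p_z(t)$. We call the estimator \textit{stable} if the homogeneous parts of \eqref{eq:center}--\eqref{eq:radius} are exponentially stable, uniformly in $\sigma$. Since $\rho(\Sigma_F)^q\leq\rho(|T\Sigma_F^qT^{-1}|)$, this holds exactly when $\rho(|T\Sigma_F^qT^{-1}|)<1$.

\begin{definition}[Interval rate and worst-case loss]
The \textit{interval rate} of a finite set $\Sigma\subset\Re^{n\times n}$ is
$$\alpha(\Sigma)=\inf\big\{\rho(|T\Sigma T^{-1}|): T\in\Re^{n\times n}\mbox{ invertible}\big\}.$$
We denote by $\kappa(n,s)$ the supremum of $\alpha(\Sigma)$ over the sets of at most $s$ matrices with $\rho(\Sigma)\leq1$, and we put $\kappa(n)=\sup_s\kappa(n,s)$.
\end{definition}

\subsection{Preliminary material on invariant norms}
For every $r>\rho(\Sigma)$ there is $\beta\geq1$ such that
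\begin{equation}\label{eq:overshoot}
\|W\|_2\leq\beta r^k\qquad\forall k\geq0,\ \forall W\in\Sigma^k.
\end{equation}
The first lemma is the Rota--Strang construction \cite{Rota60}, applied to symmetric matrices.

\begin{lem}\label{lem:nu}
Assume \eqref{eq:overshoot} with $r>0$. Then
$\nu(Q)=\sup\{r^{-2k}\|WQW^\top\|_2:k\geq0,\ W\in\Sigma^k\}$
is a norm on symmetric matrices, and
\begin{enumerate}
\item[(a)] $\|Q\|_2\leq\nu(Q)\leq\beta^2\|Q\|_2$;
\item[(b)] $\nu(Q)\leq\nu(Q')$ whenever $0\preceq Q\preceq Q'$;
\item[(c)] $\nu(WQW^\top)\leq r^{2q}\nu(Q)$ for all $W\in\Sigma^q$.
\end{enumerate}
\end{lem}
\begin{proof}
The term $k=0$ and \eqref{eq:overshoot} give (a), so this supremum of seminorms is a norm. Each of the seminorms satisfies (b). Finally (c) follows from $\Sigma^kW\subset\Sigma^{k+q}$.
\end{proof}

The second lemma turns a bound on long products of nonnegative matrices into a bound on the entries of each factor. It is the starting point of our lower bounds. Its proof is the usual argument for Lozanovskii's factorization \cite{Lozanovskii69}.

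\begin{lem}\label{lem:scaling}
Consider a finite directed graph, with loops and parallel edges allowed, in which each edge $e$ carries a nonnegative matrix $N_e\in\Re^{n\times n}$. For a path $\pi=(e_1,\ldots,e_k)$ put $N_\pi=N_{e_k}\cdots N_{e_1}$ and $|\pi|=k$. Let $\gamma>0$ be such that $\sup_\pi\gamma^{-|\pi|}\|N_\pi\|_2<\infty$. Then there are positive definite diagonal matrices $D_i$, one for each vertex, such that
$$\|D_j^{-1}N_eD_i\|_1\leq\gamma n\qquad\mbox{for every edge $e$ from $i$ to $j$.}$$
\end{lem}
\begin{proof}
Let $\phi_i(x)=\sup_\pi\gamma^{-|\pi|}\|N_\pi x\|_2$, where $\pi$ ranges over the paths starting at $i$, including the empty one. This is a norm, and $\phi_j(N_ex)\leq\gamma\phi_i(x)$ for each edge $e$ from $i$ to $j$. Let $u^i$ maximize $x_1\cdots x_n$ over the compact convex set $\mathcal K_i=\{x\geq0:\phi_i(x)\leq1\}$. The entries of $u^i$ are positive. For $x\in\mathcal K_j$, the derivative of $\sum_a\ln\big(u^j_a+\tau(x_a-u^j_a)\big)$ at $\tau=0$ is nonpositive, that is, $\sum_ax_a/u^j_a\leq n$. Taking $x=N_eu^i/\gamma\in\mathcal K_j$ gives the claim with $D_i=\diag(u^i)$.
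\end{proof}
For a graph with one vertex, the diagonal matrix can be absorbed into $T$, and we obtain
\begin{equation}\label{eq:l1}
\alpha(\Sigma)<\gamma\quad\Rightarrow\quad\exists T:\ \|TFT^{-1}\|_1\leq\gamma n\quad\forall F\in\Sigma.
\end{equation}

\subsection{Counting tools}
The material of this subsection is used only in Section \ref{sec:few}. For an integer $J\geq0$, the number of vectors of $\mathbb Z^N$ with $1$-norm at most $J$ does not exceed
\begin{equation}\label{eq:lattice}
2^N\binom{N+J}{N}\leq2^{2N+J}.
\end{equation}

\begin{lem}\label{lem:round}
For each real $K\geq1$ there is a set $\mathcal N_K$ of at most $8^{n^2}$ matrices such that every $M\in\Re^{n\times n}$ with $\|M\|_1\leq n^2/K$ satisfies $\|M-S\|_F\leq n/K$ for some $S\in\mathcal N_K$.
\end{lem}
\begin{proof}
Round the entries of $KM$ toward zero and use \eqref{eq:lattice} with $N=J=n^2$.
\end{proof}

Given an integer $H\geq1$, we call a vector or a matrix \textit{$H$-random} if its entries are independent and uniform on $\{-H,\ldots,H\}$.

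\begin{lem}\label{lem:norm}
An $H$-random matrix $A$ with at most $n$ rows and at most $n$ columns satisfies $\|A\|_2\leq10H\sqrt n$ with probability at least $1-e^{-8}$.
\end{lem}
\begin{proof}
The two unit spheres have $1/4$-nets with at most $9^n$ points, and $\|A\|_2\leq2\max u^\top Av$ with $u$ and $v$ in these nets. By Hoeffding's inequality, each $u^\top Av$ exceeds $5H\sqrt n$ with probability at most $e^{-25n/2}$. It remains to note that $81^ne^{-25n/2}\leq e^{-8}$.
\end{proof}

We will use the following theorem of Basu, Pollack and Roy \cite{Basu05}. Let $\mathcal V\subset\Re^k$ be an algebraic set of dimension $k'$, defined by polynomials of degree at most $d$. Then the number of sign vectors in $\{-1,0,1\}^m$ realized on $\mathcal V$ by $m$ polynomials of degree at most $d$ does not exceed
\begin{equation}\label{eq:BPR}
d(2d-1)^{k-1}\sum_{j=0}^{k'}\binom mj4^j.
\end{equation}
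The bound does not involve the size of the coefficients or of the variables. This is what will allow us to handle ill-conditioned coordinates.

\begin{lem}\label{lem:tube}
Let $\mathcal V\subset\Re^k$, with $k\leq3N$, be an algebraic set of dimension at most $N-\Delta$, defined by polynomials of degree at most $6$. Let $\Theta:\Re^k\to\Re^N$ be a polynomial map of degree at most $6$. If $\omega\in\Re^N$ is $H$-random, then
$$\mathbb P\Big(\exists\theta\in\mathcal V:\ \|\omega-\Theta(\theta)\|_2\leq\sqrt N\Big)\leq c_0^NH^{-\Delta},\qquad c_0=16\cdot11^3e^8.$$
\end{lem}
\begin{proof}
Let $\omega(\theta)$ be obtained by rounding each entry of $\Theta(\theta)$ to the nearest element of $\{-H,\ldots,H\}$, with ties broken upward. This vector is determined by the signs of the $2HN$ polynomials $\Theta_a-j-1/2$, where $1\leq a\leq N$ and $-H\leq j<H$. By \eqref{eq:BPR}, the number of its values on $\mathcal V$ is at most
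$$11^{k}\sum_{j\leq N-\Delta}\frac{(8HN)^j}{j!}\leq11^{3N}e^{8N}H^{N-\Delta}.$$
If $\|\omega-\Theta(\theta)\|_2\leq\sqrt N$, then also $\|\omega(\theta)-\Theta(\theta)\|_2\leq\sqrt N$, and hence $\|\omega-\omega(\theta)\|_1\leq2N$. By \eqref{eq:lattice}, each value of $\omega(\theta)$ accounts for at most $16^N$ vectors $\omega$. We conclude by dividing by $(2H+1)^N\geq H^N$.
\end{proof}

\section{The loss for a given set of matrices}\label{sec:open}
In this section $\Sigma$ is fixed. It may be the set of open-loop matrices $A_i$, or the set $\Sigma_F$ for gains chosen beforehand.

\subsection{An upper bound}
\begin{thm}\label{thm:upper}
Let $\Sigma\subset\Re^{n\times n}$ be a finite set satisfying \eqref{eq:overshoot} with $r>0$. There is an invertible $T$, with $\|T^{-1}\|_2\leq1$ and $\|T\|_F\leq\beta\sqrt n$, such that for all $q\geq1$,
\begin{equation}\label{eq:upper}
\rho(|T\Sigma^qT^{-1}|)\leq\max_{W\in\Sigma^q}\|TWT^{-1}\|_F\leq\sqrt n\,r^q.
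\end{equation}
In particular, every finite set obeys $\rho(\Sigma)\leq\alpha(\Sigma)\leq\sqrt n\,\rho(\Sigma)$.
\end{thm}
\begin{proof}
The first inequality of \eqref{eq:upper} holds for any $T$, since the Frobenius norm is submultiplicative and does not depend on the signs of the entries.

Let $\nu$ be as in Lemma \ref{lem:nu}, and let $Q$ maximize the determinant over the compact convex set $\mathcal Q=\{Q\succeq0:\nu(Q)\leq1\}$. As $\beta^{-2}I\in\mathcal Q$, we have $0\prec Q\preceq I$. For $Q'\in\mathcal Q$, the derivative of $\ln\det(Q+\tau(Q'-Q))$ at $\tau=0$ is nonpositive. This is John's optimality condition \cite{John48}:
\begin{equation}\label{eq:john}
\tr(Q^{-1}Q')\leq n\qquad\forall Q'\in\mathcal Q.
\end{equation}
Put $T=Q^{-1/2}$. For $W\in\Sigma^q$, Lemma \ref{lem:nu}(c) shows that $r^{-2q}WQW^\top\in\mathcal Q$. Therefore
$$\|TWT^{-1}\|_F^2=\tr(Q^{-1}WQW^\top)\leq nr^{2q}.$$
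The bounds on $T$ follow from $Q\preceq I$ and from \eqref{eq:john} with $Q'=\beta^{-2}I$. For the last statement, let $r$ decrease to $\rho(\Sigma)$ and recall that $\rho(\Sigma)\leq\rho(|T\Sigma T^{-1}|)$ by \cite[Lemma 3]{Bako19}.
\end{proof}

\begin{rem}
The bound cannot in general be certified by a single contracted box, that is, by the induced norm $\|\cdot\|_{\infty\to\infty}$. Let $\mathcal K$ be a symmetric polytope with nonempty interior, and let $\Sigma$ consist of the matrices $uf^\top$, where $u$ is a vertex of $\mathcal K$ and $f$ a vertex of its polar. Then $\rho(\Sigma)\leq1$, whereas
$$\inf_T\max_{F\in\Sigma}\|TFT^{-1}\|_{\infty\to\infty}=\inf_T\ \max_u\|Tu\|_\infty\ \max_f\|T^{-\top}f\|_1$$
is the Banach--Mazur distance from $\mathcal K$ to the cube. The latter can be as large as $n^{5/9-o(1)}$ \cite{Tikhomirov19}.
\end{rem}

\subsection{Optimality of the bound}
Let $h(n)$ be the largest integer $h\leq n$ for which there is a Hadamard matrix of order $h$, that is, a $\pm1$ matrix with orthogonal rows.

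\begin{thm}\label{thm:sharp}
For every $n\geq1$ and $\varepsilon\in(0,1)$ there is a finite set $\Sigma$ of orthogonal matrices of order $n$ such that
$$\alpha(\Sigma^q)\geq(1-\varepsilon)\,h(n)^{3/2}/n\qquad\forall q\geq1.$$
Consequently $\kappa(n)=\sqrt n$ whenever a Hadamard matrix of order $n$ exists, and $\kappa(n)/\sqrt n\to1$ as $n\to\infty$.
\end{thm}
\begin{proof}
Let $\Sigma$ be a finite $\varepsilon$-net of the orthogonal group for the spectral norm. Each $\Sigma^q$ contains a translate of $\Sigma$, so it is also an $\varepsilon$-net. Let $\gamma>\alpha(\Sigma^q)$, and let $T$ be given by \eqref{eq:l1} for the set $\Sigma^q$.

Let $S$ be a Hadamard matrix of order $h=h(n)$, padded with zeros to size $n\times n$, and put $X=T^{-1}ST$. For all $W\in\Sigma^q$,
$$\tr(XW)=\tr(S\,TWT^{-1})\leq\|TWT^{-1}\|_1\leq\gamma n.$$
On the other hand $\tr(XU)=\|X\|_*$ for some orthogonal $U$. Choosing $W$ within $\varepsilon$ of $U$ gives $\tr(XW)\geq(1-\varepsilon)\|X\|_*$. By Weyl's inequality, $\|X\|_*$ is at least the sum of the moduli of the eigenvalues of $X$. This sum equals $h^{3/2}$, because $X$ is similar to $S$. Hence $\gamma n\geq(1-\varepsilon)h^{3/2}$.

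Since $\rho(\Sigma)=1$, Theorem \ref{thm:upper} now gives $h(n)^{3/2}/n\leq\kappa(n)\leq\sqrt n$. There is a Hadamard matrix of order $p+1$ for each prime $p\equiv3\pmod4$ \cite{Paley33}. The prime number theorem for arithmetic progressions then shows that $h(n)/n\to1$.
\end{proof}

\subsection{The truncation order}
The two theorems also determine how often the box may be rebuilt.

\begin{cor}\label{cor:q}
Let $\lambda\in(0,1)$ and $q_0=\dfrac{\ln n}{2\ln(1/\lambda)}$.
\begin{enumerate}
\item If $\rho(\Sigma_F)\leq\lambda$, then one matrix $T$ makes the estimator \eqref{eq:center}--\eqref{eq:radius} stable for all integers $q>q_0$.
\item If a Hadamard matrix of order $n$ exists, there is a finite set $\Sigma_F$ with $\rho(\Sigma_F)=\lambda$ for which the estimator is not stable for any $T$ and any positive integer $q<q_0$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $q_1$ be the least integer above $q_0$. Choose $r\in(\lambda,1)$ with $\sqrt n\,r^{q_1}<1$ and apply Theorem \ref{thm:upper}. For the second statement, multiply the set of Theorem \ref{thm:sharp} by $\lambda$, with $\varepsilon$ so small that $(1-\varepsilon)\sqrt n\,\lambda^q>1$ for all positive integers $q<q_0$.
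\end{proof}
The order $q_0$ depends neither on the number of modes nor on the overshoot $\beta$.

\section{Closed-loop design of coordinates and gains}\label{sec:closed}
Theorem \ref{thm:upper} presupposes good gains and an invariant norm. We now describe a design method which needs neither as an input. For $Q\succ0$, define
$$L_i(Q)=A_iQC_i^\top(C_iQC_i^\top)^\dagger,\qquad\mathcal R_i(Q)=\big(A_i-L_i(Q)C_i\big)Q\big(A_i-L_i(Q)C_i\big)^\top.$$
These are the gain and the Riccati map of a noise-free Kalman filter. Fix $\varepsilon\in(0,1]$, start from $Q_0=I$, and iterate
\begin{equation}\label{eq:iteration}
\tau_k=\max_{i\in\mathbb S}\tr\big(Q_k^{-1}\mathcal R_i(Q_k)\big),\qquad Q_{k+1}=Q_k+\frac{\varepsilon}{\tau_k}\mathcal R_{i_k}(Q_k),
\end{equation}
where $i_k$ attains the maximum. The iteration stops if $\tau_k=0$. It is modelled on Khachiyan's rounding of polytopes \cite{Khachiyan96}, with the Riccati maps in place of the vertices.

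\begin{thm}\label{thm:design}
Assume that, for some gains $L_i^\circ$, the set $\{A_i-L_i^\circ C_i:i\in\mathbb S\}$ satisfies \eqref{eq:overshoot} with $r>0$. Then there is an index $k\leq16n\varepsilon^{-2}\ln\beta$ for which $T=Q_k^{-1/2}$ and $L_i=L_i(Q_k)$ satisfy
\begin{equation}\label{eq:design}
\rho(|T\Sigma_FT^{-1}|)\leq\max_{i\in\mathbb S}\|TF_iT^{-1}\|_F=\sqrt{\tau_k}\leq\sqrt{(1+\varepsilon)n}\;r.
\end{equation}
\end{thm}
\begin{proof}
Only the last inequality needs a proof. Since $Q\succ0$, the matrices $C_iQC_i^\top$ and $C_i^\top$ have the same kernel, so $(A_i-L_i(Q)C_i)QC_i^\top=0$. For any gain $L$ it follows that
$$(A_i-LC_i)Q(A_i-LC_i)^\top=\mathcal R_i(Q)+(L-L_i(Q))C_iQC_i^\top(L-L_i(Q))^\top\succeq\mathcal R_i(Q).$$
Let $\nu$ be the norm of Lemma \ref{lem:nu} for the gains $L_i^\circ$. Taking $L=L_i^\circ$ and using parts (b) and (c) of that lemma, we get $\nu(\mathcal R_i(Q))\leq r^2\nu(Q)$.

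Suppose that $\tau_k>(1+\varepsilon)nr^2$ for $k=0,\ldots,m-1$. For these indices,
$$\nu(Q_{k+1})\leq\Big(1+\frac{\varepsilon}{(1+\varepsilon)n}\Big)\nu(Q_k),\qquad\det Q_{k+1}\geq(1+\varepsilon)\det Q_k,$$
the second inequality because $\det(I+X)\geq1+\tr X$ for $X\succeq0$. With Lemma \ref{lem:nu}(a) this gives
$$(1+\varepsilon)^m\leq\det Q_m\leq\nu(Q_m)^n\leq\beta^{2n}e^{m\varepsilon/(1+\varepsilon)}.$$
Now $\ln(1+\varepsilon)-\varepsilon/(1+\varepsilon)=\int_0^\varepsilon u(1+u)^{-2}du\geq\varepsilon^2/8$. Hence $m\leq16n\varepsilon^{-2}\ln\beta$.
\end{proof}

\begin{cor}\label{cor:LMI}
If $\rho(\{A_i-L_i^\circ C_i\})<1/\sqrt n$ for some gains $L_i^\circ$, then there are $T$, gains $L_i$ and $\delta>0$ such that
\begin{equation}\label{eq:LMI}
|TF_iT^{-1}|^\top|TF_iT^{-1}|-I\preceq-\delta I\qquad\forall i\in\mathbb S,
\end{equation}
and the estimator \eqref{eq:center}--\eqref{eq:radius} with $q=1$ is stable. If a Hadamard matrix of order $n$ exists, then $1/\sqrt n$ cannot be replaced by a larger number.
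\end{cor}
\begin{proof}
Apply Theorem \ref{thm:design} with $(1+\varepsilon)nr^2<1$ and put $\delta=1-\tau_k$. For the last statement take $C_i=0$ and use Corollary \ref{cor:q} with $q=1$ (the case $n=1$ is trivial).
\end{proof}
Inequality \eqref{eq:LMI} is condition (A) of \cite[Theorem 6]{Bako19} for the transformed system, with all Lyapunov matrices equal to $I$. In Hadamard dimensions, that convex condition thus has the same worst-case threshold as the exact test $\rho(|T\Sigma_FT^{-1}|)<1$.

\section{Systems with few modes}\label{sec:few}
\subsection{Constant coordinates}
For a single matrix, the real Jordan form is block triangular, with diagonal blocks which are scalars or of the form $\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$. Since $|a|+|b|\leq\sqrt2\sqrt{a^2+b^2}$, we have $\kappa(n,1)\leq\sqrt2$. A second mode changes the picture.

\begin{thm}\label{thm:few}
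There are absolute constants $c_1,c_2>0$ such that the following holds for all $n\geq2$.
\begin{enumerate}
\item There are $A_1,A_2,A_3\in\Re^{n\times n}$ with $\|A_i\|_2\leq1$ such that
$$\alpha(\{A_i-L_iC_i:i=1,2,3\})\geq c_1\sqrt n$$
for all $0\leq n_y\leq n/24$, all $C_i\in\Re^{n_y\times n}$ and all $L_i\in\Re^{n\times n_y}$.
\item There are $A_1,A_2\in\Re^{n\times n}$ with $\|A_i\|_2\leq1$ such that
$\alpha(\{A_1,A_2\})\geq\sqrt n\,e^{-c_2\sqrt{\ln n}}$.
\end{enumerate}
In particular $c_1\sqrt n\leq\kappa(n,s)\leq\sqrt n$ for all $s\geq3$, and $\kappa(n,2)=n^{1/2-o(1)}$.
\end{thm}

The idea is as follows. A small interval rate makes the matrices $TF_iT^{-1}$ close to members of a short list. Undoing the change of coordinates may amplify the error without bound. In the singular bases of $T$, however, at least half of the entries are not amplified. For three modes, these entries outnumber the $n^2$ parameters of $T$.

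\begin{proof}
Let $A_1,\ldots,A_s$ be independent $H$-random matrices, with $s\in\{2,3\}$. We view them as one vector of dimension $N=sn^2$. Put $n_y=\lfloor n/24\rfloor$ if $s=3$, which covers smaller values by padding with zeros, and $n_y=0$ if $s=2$. For $K\geq1$, let $\mathcal B$ be the event that $\alpha(\{F_i\})<n/K$ for some $F_i=A_i-L_iC_i$. We will choose $H$ and $K$ so that $\mathbb P(\mathcal B)<1/2$. By Lemma \ref{lem:norm}, there is then an outcome outside $\mathcal B$ with $\|A_i\|_2\leq10H\sqrt n$ for all $i$. After division by $10H\sqrt n$, it yields the lower bound
\begin{equation}\label{eq:final}
\sqrt n/(10HK).
\end{equation}

\textit{Step 1: an approximate parametrization.} Suppose that $\mathcal B$ occurs. By \eqref{eq:l1} and Lemma \ref{lem:round}, there are $T$ and $S_i\in\mathcal N_K$ such that $M_i=TF_iT^{-1}$ satisfies
$$\|M_i\|_1\leq n^2/K,\qquad\|M_i-S_i\|_F\leq n/K.$$
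Write $T=UDV^\top$ with $U,V$ orthogonal and $D=\diag(d_1,\ldots,d_n)\succ0$. Then
\begin{equation}\label{eq:entries}
(V^\top F_iV)_{ab}=\frac{d_b}{d_a}\,(U^\top M_iU)_{ab}.
\end{equation}
Let $\mathcal E=\{(a,b):d_b\leq Kd_a\}$. Every ordered pair lies in $\mathcal E$ or in its transpose, so
\begin{equation}\label{eq:E}
2\,\#\mathcal E=n^2+\eta,\qquad\eta=\#\{(a,b):1/K\leq d_a/d_b\leq K\}.
\end{equation}
Let $\Pi_{\mathcal E}$ be the map which sets to zero the entries outside $\mathcal E$. By \eqref{eq:entries},
$$\big\|\Pi_{\mathcal E}\big(V^\top F_iV-D^{-1}U^\top S_iUD\big)\big\|_F\leq K\|M_i-S_i\|_F\leq n.$$
Hence there are matrices $Z_i$, vanishing on $\mathcal E$, such that $A_i$ is within Frobenius distance $n$ of
\begin{equation}\label{eq:Theta}
\Theta_i=V\big[\Pi_{\mathcal E}(D'U^\top S_iUD)+Z_i\big]V^\top+L_iC_i,\qquad D'=D^{-1}.
\end{equation}
The tuple $(A_i)$ is thus within distance $\sqrt N$ of $(\Theta_i)$.

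Now fix $\mathcal E$ and the $S_i$, for which there are at most $2^{n^2}8^N\leq16^N$ choices. Then \eqref{eq:Theta} is a polynomial map of degree at most $6$ in the free entries of $(U,V,D,D',Z_i,L_i,C_i)$. The number of these variables is at most $2n^2+2n+N+2snn_y\leq3N$. They range over the algebraic set defined by $U^\top U=V^\top V=DD'=I$, whose dimension is
\begin{equation}\label{eq:Delta}
n(n-1)+n+s(n^2-\#\mathcal E)+2snn_y=N-\Delta,\qquad\Delta=s\,\#\mathcal E-n^2-2snn_y.
\end{equation}

\textit{Step 2: three modes.} Take $K=1$. By \eqref{eq:E} we only need to consider sets with $\#\mathcal E\geq n^2/2$, and for these $\Delta\geq n^2/4=N/12$. Lemma \ref{lem:tube} gives $\mathbb P(\mathcal B)\leq(16c_0H^{-1/12})^N$. This is less than $1/2$ when $H$ is a large enough absolute constant, and \eqref{eq:final} proves the first statement.

\textit{Step 3: two modes.} Here \eqref{eq:E} and \eqref{eq:Delta} give $\Delta=\eta$, which is large only if the singular values of $T$ cluster. Put $\mu=\sqrt{\ln n}\geq3/4$ and $K=e^\mu$, so that $n=K^\mu$. Let $\mathcal E'=\{(a,b):d_b\leq d_a/n\}$. We distinguish two cases.

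Suppose first that $\#\mathcal E'<n^2/3$. Then more than $n^2/3$ ordered pairs satisfy $1/n<d_a/d_b<n$. Let $n_j$ be the number of indices $a$ with $K^j\leq d_a<K^{j+1}$. The two members of such a pair belong to classes $j$ and $l$ with $|j-l|<\mu+1$. By the Cauchy--Schwarz inequality,
$$\frac{n^2}{3}\leq\sum_{|j-l|<\mu+1}n_jn_l\leq(2\mu+3)\sum_jn_j^2\leq6\mu\eta.$$
Thus Step 1 applies with $\Delta\geq n^2/(18\mu)$.

Suppose next that $\#\mathcal E'\geq n^2/3$. By \eqref{eq:entries}, $\|\Pi_{\mathcal E'}(V^\top A_iV)\|_F\leq\|M_i\|_F/n\leq n$. So $A_i$ is within distance $n$ of $VZ_iV^\top$, where $Z_i$ vanishes on $\mathcal E'$. This map has degree $3$ and involves neither $U$ nor $D$. Its variables range over an algebraic set of dimension at most
$$n^2/2+2(n^2-\#\mathcal E')\leq N-n^2/6\leq N-n^2/(18\mu).$$
There are at most $2^{n^2}$ choices for $\mathcal E'$.

The two cases together involve at most $32^N$ maps, so Lemma \ref{lem:tube} gives $\mathbb P(\mathcal B)\leq(32c_0H^{-1/(36\mu)})^N$. This is less than $1/2$ for $H=\lceil(64c_0)^{36\mu}\rceil$. Then $10HK\leq e^{c_2\mu}$ for an absolute constant $c_2$, and \eqref{eq:final} proves the second statement.
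\end{proof}

\begin{rem}
Divide the matrices of the first statement by $c_1\sqrt n$. For large $n$, the resulting three-mode plant contracts the Euclidean norm by a factor $O(n^{-1/2})$ at each step. Yet it has no stable estimator \eqref{eq:center}--\eqref{eq:radius} with $q=1$, even if the designer chooses the coordinates, the gains and up to $n/24$ sensors for each mode.
\end{rem}

\subsection{Mode-dependent coordinates}
Let now $z(t)=T_{\sigma(t)}x(t)$. In open loop and for $q=1$, the radius is multiplied by $N_{ji}=|T_jA_iT_i^{-1}|$ when mode $i$ is followed by mode $j$. Implementations which rebuild the box once for the dynamics and once for the change of coordinates use $|T_jT_i^{-1}|\,|T_iA_iT_i^{-1}|\geq N_{ji}$, so the lower bound below applies to them too.

\begin{definition}[Mode-dependent interval rate]
We denote by $\alpha_{\md}(A_1,\ldots,A_s)$ the infimum of the numbers $\gamma>0$ for which there are invertible matrices $T_i$ such that $\gamma^{-k}N_{i_ki_{k-1}}\cdots N_{i_1i_0}$ is bounded over all $k$ and all $i_0,\ldots,i_k\in\mathbb S$.
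\end{definition}
Clearly $\alpha_{\md}\leq\alpha$, so Theorem \ref{thm:upper} still applies. The designer now has as many parameters as the system has entries, and the count used for Theorem \ref{thm:few} fails. Nevertheless the worst-case order is the same.

\begin{thm}\label{thm:md}
There is an absolute constant $c_3>0$ such that, for every $n\geq1$, there are $s=2000$ matrices $A_i\in\Re^{n\times n}$ with $\|A_i\|_2\leq1$ and $\alpha_{\md}(A_1,\ldots,A_s)\geq c_3\sqrt n$.
\end{thm}
\begin{proof}
For $n<40$ take $A_i=I$, for which $\alpha_{\md}=1$. Otherwise put $g=\lfloor n/40\rfloor$ and $m=4g$, so that $10m\leq n\leq20m=80g$. Let $E_1,\ldots,E_{10}\in\Re^{n\times m}$ consist of disjoint groups of columns of the identity. For $1\leq a\leq10$ and $1\leq l\leq200$, let $\Gamma_{al}\in\Re^{m\times m}$ be independent and $H$-random. These blocks have $N=2000m^2$ entries in total. The modes are
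$$A_{(a,l)}=\Big(\sum_{b=1}^{10}E_b\Gamma_{bl}\Big)E_a^\top,$$
and we call $a$ the \textit{type} of the mode $(a,l)$. By Lemma \ref{lem:norm}, all these matrices have spectral norm at most $10H\sqrt n$, except with probability at most $200e^{-8}<1/2$. Put $K=20\cdot2^{40}$. As in \eqref{eq:final}, it suffices to show that the event $\alpha_{\md}<n/K$ has probability less than $1/2$ for an absolute constant $H$. Suppose that this event occurs.

\textit{Step 1: selection of transitions.} Apply Lemma \ref{lem:scaling} to the complete graph with loops on the modes, and absorb the diagonal matrices into the $T_i$. Then $M_{ji}=T_jA_iT_i^{-1}$ satisfies $\|M_{ji}\|_1\leq n^2/K$ for all $i,j$. For a mode $i$ of type $a$, let $Y_i=E_a^\top T_i^{-1}$, which has rank $m$. Direct substitution gives
\begin{equation}\label{eq:intertwine}
Y_jM_{ji}=\Gamma_{al}Y_i\qquad\mbox{if $j$ has type $a$ and $i=(b,l)$.}
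\end{equation}
For each $a$, let $j_a$ minimize $\sv_{2g}(Y_j)$ among the modes of type $a$. Let $a^\star$ be a type for which this minimum is largest, and put $i_l=(a^\star,l)$. Multiplying all the $T_i$ by one positive scalar does not change the $M_{ji}$. We may therefore assume that
$$\sv_{2g}(Y_{j_a})\leq1\leq\sv_{2g}(Y_{i_l})\qquad\forall a,l.$$

\textit{Step 2: bounded factors.} Let $P_a\in\Re^{m\times2g}$ contain the last $2g$ left singular vectors of $Y_{j_a}$. Then $X_a=P_a^\top Y_{j_a}$ satisfies $\|X_a\|_2\leq1$.

Next fix $l$. The first $2g$ singular vectors of $Y_{i_l}$ give a relation $U^\top Y_{i_l}=\Lambda W^\top$, where $U$ and $W$ have $2g$ orthonormal columns and $\Lambda\succeq I$ is diagonal. By the Cauchy--Binet formula, the squares of the maximal minors of $W$ sum to one. Hence there is a set $J_l$ of $2g$ indices with $|\det(W^\top I_{J_l})|\geq2^{-n/2}$, where $I_{J_l}$ denotes the corresponding columns of the identity. All singular values of $W^\top I_{J_l}$ are at most one, so $\sv_g(W^\top I_{J_l})^g\geq2^{-n/2}$. It follows that
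$$\sv_g(Y_{i_l}I_{J_l})\geq\sv_g(\Lambda W^\top I_{J_l})\geq\sv_g(W^\top I_{J_l})\geq2^{-n/(2g)}\geq2^{-40}.$$
Thus there is $R_l\in\Re^{n\times g}$, with zero rows outside $J_l$ and $\|R_l\|_2\leq2^{40}$, such that $V_l=Y_{i_l}R_l$ has orthonormal columns.

\textit{Step 3: counting.} By \eqref{eq:intertwine}, $P_a^\top\Gamma_{al}V_l=X_aM_{j_ai_l}R_l$. Lemma \ref{lem:round} then provides $S_{al}\in\mathcal N_K$ such that
$$\|P_a^\top\Gamma_{al}V_l-X_aS_{al}R_l\|_F\leq2^{40}n/K\leq m.$$
Complete $P_a$ and $V_l$ to orthogonal matrices $\bar P_a$ and $\bar V_l$ of order $m$. The tuple $(\Gamma_{al})$ lies within distance $\sqrt N$ of the tuple
$$\Theta_{al}=\bar P_a\BM X_aS_{al}R_l&*\\ *&*\EM\bar V_l^\top$$
for suitable values of the starred entries. For fixed $J_l$ and $S_{al}$, this is a polynomial map of degree at most $4$. Its variables are the $N-4000g^2$ starred entries, the entries of $\bar P_a$, $X_a$ and $\bar V_l$, and the $2g^2$ free entries of each $R_l$. There are fewer than $2N$ of them, and we constrain them only by the orthogonality of $\bar P_a$ and $\bar V_l$. The orthogonal group of order $m$ has dimension at most $8g^2$, and $X_a$ has $2gn\leq160g^2$ entries. So the variables range over an algebraic set of dimension at most
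$$N-4000g^2+10(8g^2+160g^2)+200(8g^2+2g^2)=N-320g^2=N-N/100.$$
The number of choices for the $J_l$ and the $S_{al}$ is at most $2^{200n}8^{2000n^2}\leq(2\cdot8^{400})^N$. By Lemma \ref{lem:tube}, the event has probability at most $(2\cdot8^{400}c_0H^{-1/100})^N$. This is less than $1/2$ for a large enough absolute constant $H$.
\end{proof}

\begin{rem}
Theorems \ref{thm:few} and \ref{thm:md} describe orders of growth. The constants produced by their proofs are far too poor to be of numerical use, and the number $2000$ has not been optimized.
\end{rem}

\section{Worked examples}\label{sec:examples}
\subsection{A system in open loop}
In the plane, one mode already attains the bound of Theorem \ref{thm:upper}. Let $A$ be the rotation by $\pi/4$, and write $TAT^{-1}=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$. Then $a+d=\sqrt2$ and $ad-bc=1$, so $|bc|=1-ad\geq1/2$. Hence
$$\rho(|TAT^{-1}|)\geq\frac{|a|+|d|}{2}+\sqrt{|bc|}\geq\sqrt2.$$
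The system with matrix $\lambda A$, $\lambda>0$, therefore has a stable one-step open-loop estimator in some constant coordinates if and only if $\lambda<1/\sqrt2$.

\subsection{A switched system in closed loop}
Consider the two unstable modes
$$A_1=\BM1&-7/8\\-1&7/8\EM,\quad C_1=\BM1&-1\EM,\qquad A_2=\BM2&0\\0&-2\EM,\quad C_2=\BM1&1\EM,$$
and let $u_\pm=[1\;\;\pm1]^\top/\sqrt2$. For all gains we have $F_1u_+=u_-/8$ and $F_2u_-=2u_+$. Hence $|F_2|u_+\geq2u_+$ and $\rho(|\Sigma_F|)\geq2$. No gains make the one-step estimator stable in the given coordinates.

We run \eqref{eq:iteration} with $\varepsilon=1$. For $Q=\theta u_+u_+^\top+u_-u_-^\top$, one finds $\mathcal R_1(Q)=(\theta/64)u_-u_-^\top$ and $\mathcal R_2(Q)=4u_+u_+^\top$. The two traces are $\theta/64$ and $4/\theta$, and $\theta$ doubles at each of the first four steps. Thus $\tau_0,\ldots,\tau_4$ are $4$, $2$, $1$, $1/2$, $1/4$, and $k=4$ gives
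$$T=\frac18\BM5&-3\\-3&5\EM,\qquad L_1=\frac{15}{16}\BM1\\-1\EM,\qquad L_2=\BM1\\-1\EM.$$
All entries of both matrices $|TF_iT^{-1}|$ equal $1/4$, so the estimator has rate $1/2$. This is optimal, because $F_2F_1u_+=u_+/4$ for all gains.

\section{Conclusion}\label{sec:conclusion}
Replacing a switched observer by a one-step interval estimator costs at most a factor $\sqrt n$ in rate once the coordinates are optimized, and a simple iteration approaches this guarantee. The factor is exact in Hadamard dimensions. Its order cannot be improved by restricting to three modes, or by letting the coordinates depend on the current mode. We have not determined the exact value of $\kappa(n)$ in the other dimensions, nor whether $\kappa(n,2)$ is of order $\sqrt n$ or slightly smaller.

\end{document}
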